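# A short proof of the Sherali-Adams size lower bound for the binary Pigeonhole Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dantchev, Ghani and Martin proved that Sherali-Adams (SA) refutations of the binary Pigeonhole Principle, with $n+1$ pigeons and $n$ holes, contain at least $(6/5)^{n/16}-1$ terms. We give a simpler proof, in which the only probability estimate is a two-case check on two pigeons and two holes. It yields the stronger bound $2^{n/2}/(2n(n+1))$. We continue with the weak principle, where the number of pigeons is arbitrary, and improve their bound from $2^{\Omega(n/\log^2 n)}$ to $2^{\Omega(n/\log n)}$.

**Keywords.** Proof complexity, Sherali-Adams, Pigeonhole Principle, binary encoding.

## 1 Introduction

One way to refute a CNF formula is to exhibit an infeasible linear program that any satisfying assignment would solve. In the system SA, based on the relaxations of Sherali and Adams [11], the constraints of this program come from multiplying the axioms by conjunctions of literals. Rank measures how long these conjunctions are, and size measures how many constraints are used.

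The Pigeonhole Principle (PHP) shows that SA size is sensitive to the encoding. The *unary* encoding has a variable for each pigeon and hole. It requires linear rank [8] but has refutations of polynomial size [10]. The *binary* encoding names the hole of each pigeon with $\log n$ bits. For this encoding, Dantchev, Ghani and Martin [7, Theorem 5] showed that every SA refutation of $\mathrm{PHP}^{n+1}_n$ contains at least $(6/5)^{n/16}-1$ terms.

Their proof, which is retained in the expanded paper with Galesi [5, Theorem 6.5], sends about a quarter of the pigeons, one after another, to random unused holes. Chernoff bounds control how many pigeons are sent, and how many of these occur in a given wide term. A conditional estimate handles the dependence between successive choices of holes. A rank lower bound for the restricted formula then deals with the narrow terms.

In this paper we group the pigeons in pairs, pair every hole with its bitwise complement, and make an independent choice in each of the resulting $n/2$ blocks. Given an SA constraint, every block but two guarantees that constraint with probability at least $1/2$. The lower bound follows at once. We need no concentration inequality, no estimate for dependent choices and no division of terms into wide and narrow.

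Pairing the holes also gives a short argument for the weak principle, which avoids the Chernoff bound and the max-flow min-cut theorem used in [7]. Table 1 collects the bounds. The results of [7] on the Least Number Principle and on SA+Squares are separate from these, and we do not treat them.

| binary encoding | bound in [7] | this paper |
|---|---|---|
| $\mathrm{PHP}^{n+1}_n$ | $(6/5)^{n/16}-1$ | $2^{n/2}/(2n(n+1))$ (Theorem 3) |
| $\mathrm{PHP}^{m}_n$, any $m>n$ | $e^{n/(32\log^2 n)}$ | $2^{\lfloor n/(2\log n)\rfloor}/(4\log n)$ (Theorem 5) |

*Table 1. Lower bounds on the number of terms in an SA refutation. The appendix checks that the earlier bounds follow for every $n$.*

### 1.1 Related Work

The closest work is [7], and we keep its plan of combining a random restriction with a valuation that counts matchings. Such valuations appear already in [8]. Our Lemma 1, which we prove in full, is a variant of [7, Lemma 2]. What is new is the choice of restrictions and their analysis.

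The restriction method is familiar from Beame and Pitassi's treatment of Resolution [2]. Atserias, Lauria and Nordström [1] apply it to SA and, following Atserias, Müller and Oliva, exploit that a restriction can dispose of a term either by falsifying it or by leaving it with few pigeons. The two cases of our Lemma 2 are a block-by-block form of that idea. Pairs of complementary holes occur, as we recall, in Bonacina and Galesi's space lower bound for the same formula [3]. Our restriction for the weak principle refines the one-bit-per-pigeon restriction of [6, 7].

Braun [4] and Pang [9] have recently proved exponential lower bounds for the binary PHP in Resolution over parities. Their arguments are algebraic and concern a different system. Our proofs use no result from the literature.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and take logarithms to base 2. As in [7], we let $n=2^\ell$ with $\ell\ge1$. Other values of $n$ are covered in the appendix.

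The *holes* are the strings in $\{0,1\}^\ell$. Two holes are *opposite* if they differ in every bit, so the holes form $n/2$ opposite pairs. The *pigeons* are the elements of $[m]$, where $m>n$. The variable $P_{i,k}$ stands for bit $k$ of the hole of pigeon $i$, and the literal $P_{i,k}^b$ asserts that this bit is $b$. The binary $\mathrm{PHP}^m_n$ has, for all pigeons $i\ne i'$ and every hole $a$, the clause

$$\bigvee_{k=1}^{\ell}P_{i,k}^{1-a_k}\ \vee\ \bigvee_{k=1}^{\ell}P_{i',k}^{1-a_k},$$

which says that $i$ and $i'$ are not both in $a$.

A *term* is a conjunction of literals, regarded as a set. SA has a real variable $Z_T$ for each term $T$. Its constraints, called *lifts*, are the following, where $D$ is any term, $l_1\vee\dots\vee l_t$ is any clause of the formula and $l$ is any literal:

$$Z_{l_1\wedge D}+\dots+Z_{l_t\wedge D}\ \ge\ Z_D, \tag{2.1}$$

$$Z_{l\wedge D}+Z_{\neg l\wedge D}\ =\ Z_D, \tag{2.2}$$

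$$0\ \le\ Z_{l\wedge D}\ \le\ Z_D. \tag{2.3}$$

The instances with $D=\emptyset$ are the *axioms*, and the general instance is the *lift by $D$* of the corresponding axiom. A *refutation* is a set of lifts that has no real solution with $Z_\emptyset=1$. Its *size* is the number of its lifts, and it *contains* the terms $T$ for which $Z_T$ occurs in it. All our valuations will be non-negative, so the bounds hold equally if the two halves of (2.3) are treated as separate constraints.

For a term or axiom $X$, let $M(X)$ be the set of pigeons that $X$ *mentions*, meaning those with a variable in $X$. Every axiom mentions at most two pigeons.

## 3 The size lower bound for the binary Pigeonhole Principle

A *restriction* $\mathcal R$ partitions the holes into non-empty *cells* and assigns a cell to each pigeon. It *kills* a term if that term has a literal $P^b_{i,k}$ which is false at every hole in the cell of $i$.

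A *seating* of a set $M$ of pigeons places them in distinct holes, each within its own cell. We say that $M$ *fits* if it has a seating. Equivalently, no cell is assigned to more pigeons of $M$ than it has holes. We define the valuation

$$v_{\mathcal R}(T)=\begin{cases}\Pr[\text{a uniformly random seating of } M(T)\text{ satisfies }T]&\text{if } M(T)\text{ fits},\\ 0&\text{otherwise.}\end{cases}$$

In particular $v_{\mathcal R}(\emptyset)=1$.

**Lemma 1.** *If $\mathcal R$ kills $D$, or if $M(D)\cup M(A)$ fits, then the values $Z_T=v_{\mathcal R}(T)$ satisfy the lift of the axiom $A$ by $D$.*

*Proof.* If $D$ is killed, then so is every term of the lift. They all have value $0$, and the lift holds.

Suppose that $M=M(D)\cup M(A)$ fits, and let $T$ be a term of the lift, so that $M(T)\subseteq M$. All seatings of $M(T)$ leave the same number of holes vacant in any given cell, so they all have equally many extensions to seatings of $M$. Hence $v_{\mathcal R}(T)$ is the average truth value of $T$ over the seatings of $M$. No seating has a collision, so the truth values given by each seating of $M$ satisfy the lift. The lift is linear, so their averages satisfy it too. ∎

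We now take $m=n+1$ and form $n/2$ *blocks*. Block $j$ consists of the pigeons $2j-1$ and $2j$ and the $j$th pair of opposite holes. Pigeon $n+1$ is in no block.

The random restriction $\mathcal R$ chooses one pigeon and one hole from each block, by independent fair coins. The chosen hole becomes a cell by itself and is assigned to the chosen pigeon. The $n/2$ remaining holes form one more cell, which is assigned to the $n/2+1$ remaining pigeons. We call these pigeons *free*. Thus a set of pigeons fits unless it contains every free pigeon.

**Lemma 2.** *Let $D$ be a term and $I$ a set of two pigeons. Let $E(D,I)$ be the event that $\mathcal R$ does not kill $D$ and every free pigeon lies in $M(D)\cup I$. Then $\Pr[E(D,I)]\le 2^{2-n/2}$.*

*Proof.* At least $n/2-2$ blocks have no pigeon in $I$. Consider one of them.

- Suppose $D$ mentions both its pigeons. Whichever pigeon is chosen has a literal in $D$, and this literal is false at one of the two opposite holes. So the choice kills $D$ with probability at least $1/2$.
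- Otherwise one of its pigeons lies outside $M(D)\cup I$. That pigeon is left free with probability $1/2$.

In both cases the choice in this block rules out $E(D,I)$ with probability at least $1/2$. The choices in different blocks are independent, which gives the bound. ∎

**Theorem 3.** *Every SA refutation of the binary $\mathrm{PHP}^{n+1}_n$ has size at least $2^{n/2-2}$ and contains at least $2^{n/2}/(2n(n+1))$ terms.*

*Proof.* To each lift in the refutation, say of $A$ by $D$, attach a pair $(D,I)$ where $I\supseteq M(A)$ is a set of two pigeons. For every outcome of $\mathcal R$, the valuation $v_{\mathcal R}$ violates some lift of the refutation, and by Lemma 1 the corresponding event $E(D,I)$ occurs. These events therefore cover the probability space. By Lemma 2 there are at least $2^{n/2-2}$ distinct pairs, and hence at least that many lifts. Each $D$ is a term of the refutation and belongs to at most $\binom{n+1}{2}$ pairs, which gives the second bound. ∎

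This completes the proof of the main result. We turn to the weak principle, in which $m>n$ is arbitrary. Here we keep Lemma 1 and change the restriction.

Let $s=\lfloor n/(2\ell)\rfloor$, which is at least $1$. Divide the $n/2$ opposite pairs into $\ell$ groups of at least $s$ pairs each. For $k\in[\ell]$ and $b\in\{0,1\}$, let the cell $C_{k,b}$ consist of the holes in group $k$ whose $k$th bit is $b$. It has one hole from each pair of that group, so $|C_{k,b}|\ge s$. The random restriction $\mathcal R'$ assigns to each pigeon one of these $2\ell$ cells, uniformly and independently.

**Lemma 4.** *Let $D$ be a term and $C$ a cell. The probability that $\mathcal R'$ does not kill $D$ and assigns $C$ to at least $s-1$ pigeons of $M(D)$ is at most $2^{1-s}$.*

*Proof.* For each $i\in M(D)$ fix a literal $P^b_{i,k}$ of $D$. Set $W_i=0$ if $i$ receives the cell $C_{k,1-b}$, in which case $D$ is killed. Otherwise set $W_i=2$ if $i$ receives $C$, and $W_i=1$ if it does not.

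The value $2$ is no more likely than the value $0$, so $\mathbb E[W_i]\le1$. By independence, $\prod_i W_i$ has expectation at most $1$. This product is non-negative, and it is at least $2^{s-1}$ on the event in question. The claim follows by Markov's inequality. ∎

**Theorem 5.** *For all $m>n$, every SA refutation of the binary $\mathrm{PHP}^m_n$ contains at least $2^{\lfloor n/(2\log n)\rfloor}/(4\log n)$ terms.*

*Proof.* For every outcome of $\mathcal R'$, the valuation $v_{\mathcal R'}$ violates some lift of the refutation, say of $A$ by $D$. By Lemma 1, $D$ is not killed and some cell $C$ is assigned to at least $s+1$ pigeons of $M(D)\cup M(A)$. At least $s-1$ of these are in $M(D)$, so the event of Lemma 4 occurs for $D$ and $C$. If the refutation contains $N$ terms, a union bound over $D$ and $C$ gives $N\cdot2\ell\cdot2^{1-s}\ge1$. ∎

## 4 Conclusion

The bound of Theorem 3 comes from one feature of the binary encoding: every literal is false at one hole of each opposite pair. In the unary encoding, where short refutations exist, a negative literal excludes only one hole altogether.

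The binary principle has SA refutations of size $2^{O(n)}$ [5], so Theorem 3 is optimal up to the constant in the exponent. We leave open whether the factor $\log n$ in the exponent of Theorem 5 can be removed.

## Appendix

### Comparison with the earlier bounds

Every refutation contains the empty term, since otherwise setting all its variables to $0$ would solve it. Every lift contains a non-empty term. So a refutation always contains at least two terms.

For $n\le64$ we have $(6/5)^{n/16}-1<2$. For $n\ge64$ we have $2n(n+1)\le 8n^2\le2^{n/4}$, so Theorem 3 gives at least $2^{n/4}>(6/5)^{n/16}$ terms. This recovers [7, Theorem 5].

For $n<256$ we have $e^{n/(32\log^2 n)}<2$. For $\ell\ge8$ we have $n/(4\ell)\ge3+\log\ell$, and hence $s-2-\log\ell\ge n/(4\ell)$. Our Theorem 5 then gives at least $2^{n/(4\ell)}>e^{n/(32\ell^2)}$ terms. This recovers [7, Corollary 8].

### When $n$ is not a power of two

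Let $n'=2^\ell<n<2^{\ell+1}$. The holes are now $0,\dots,n-1$, written with $\ell+1$ bits, and additional clauses forbid each pigeon from taking any other string. Each such clause mentions one pigeon and is satisfied by every seating of that pigeon.

For $m=n+1$, make the $n-n'$ holes with leading bit $1$ into singleton cells, and assign them bijectively to the last $n-n'$ pigeons. Apply $\mathcal R$ to the other $n'+1$ pigeons and $n'$ holes, with "opposite" referring to the last $\ell$ bits.

The leading bit of each pigeon is now a constant, the same in every seating. We use these constants when evaluating terms, and we ignore leading-bit variables when defining $M(\cdot)$. The proofs of Lemmas 1 and 2 then apply unchanged, with $n'/2$ blocks. The proof of Theorem 3 gives size at least $2^{n'/2-2}$ and at least $2^{n'/2}/(2n(n+1))$ terms. For $n>64$ we have $2n(n+1)\le8n'^2\le2^{n'/4}$, so there are at least $2^{n'/4}>2^{n/8}>(6/5)^{n/16}$ terms.

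For arbitrary $m>n$, put the holes with leading bit $1$ into a cell assigned to no pigeon, and apply $\mathcal R'$ to the other holes with the same conventions. Theorem 5 then holds with $n'$ in place of $n$ in the bound. For $n>256$ this gives at least $2^{n'/(4\ell)}>2^{n/(8\ell)}>e^{n/(32\log^2n)}$ terms.

In both cases the smaller values of $n$ are covered by the two-term bound above.
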